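# The minimax rate for estimating the maximum Sharpe ratio under trace and source conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

The scale of the efficient mean-variance portfolio depends on $\theta=\mu'\Sigma^{-1}\mu$, the square of the maximum Sharpe ratio. We determine how accurately $\theta$ can be estimated from $T$ i.i.d. returns on $N$ assets when $\Sigma$ is unknown. Suppose that $\operatorname{tr}\Sigma^\gamma\le1$ for a known $\gamma\in(0,1]$, and that there are known bounds on $\mu'\Sigma^{-1-s}\mu$, for some $s>0$, and on the kurtosis of portfolio returns. For $N\ge4T$, the minimax absolute error has the exact order
$$\max\{T^{-1/2},\;T^{-s/\gamma}(\log T)^{-2s}\}.$$
A double regularization attains this order for every $N$, in polynomial time and without knowledge of $s$. The lower bound already holds for normal returns, so normality does not improve the rate. We also show that the trace condition alone admits no estimator that is consistent for every distribution.

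**Keywords:** Maximum Sharpe ratio, double regularization, minimax rate, unknown covariance.

**JEL classification:** C13, C58, G11

## 1 Introduction

The efficient portfolio of Markowitz (1952) with risk $\sigma$ earns the expected excess return $\sigma\sqrt\theta$. Ao, Li, and Zheng (2019) obtain this portfolio by regressing the constant $r_c=\sigma(1+\theta)/\sqrt\theta$ on returns. An estimate of $\theta$ is therefore needed both to value the investment opportunities and to scale the position.

The sample version of $\theta$ is severely biased in a large market. Kan and Zhou (2007) remove the bias for normal returns and $N<T-2$, and El Karoui (2010) shows that the bias changes when returns are not normal. Koné (2021) proposes to drop normality and to regularize the inverse covariance matrix instead, in a framework built on a trace condition and a source condition. He studies the consistency of this first step. The best possible accuracy in that framework, and the cost of giving up normality, are left open.

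Several papers estimate $\theta$, or the related explained variance of a regression, when $N>T$. Fan, Weng, and Zhou (2019) assume sparsity. Verzelen and Gassiat (2018) show that an unknown covariance can rule out consistency. Hong, Li, and Pan (2026) obtain consistency when $N/T$ converges, the spectrum is bounded away from zero and infinity, and standardized returns are log-concave or have i.i.d. components.

The closest work is Kong and Valiant (2018). They approximate the inverse by a polynomial of degree $k$ and estimate each monomial without bias. For unknown covariance, their guarantee requires independent components and bounded regression coefficients, and its stochastic term carries a factor $k^{O(k)}$. Their lower bounds concern a fixed accuracy. Chen, Liu, and Mukherjee (2024) conjecture that this approach converges more slowly than $T^{-1/2}$ when $N>T$.

Sharp rates for quadratic functionals are available when regularity is measured in a known basis (Bickel and Ritov, 1988; Kroll, 2018). Here it is measured in the eigenbasis of $\Sigma$, which is unknown.

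Our main result, Propositions 3 and 4, is the exact minimax rate
$$\psi_T=\max\{T^{-1/2},\;T^{-s/\gamma}(\log T)^{-2s}\}\tag{1}$$
under the assumptions in the abstract. The parametric rate is attainable if and only if $s\ge\gamma/2$. By comparison, the regularized plug-in estimators with a non-random tuning parameter cannot beat $T^{-s/(s+\gamma)}$. For the trace condition $\gamma=1$ and $N\ge4T$, our results give the following picture.

| Assumptions besides the trace condition | Best possible error |
|---|---|
| None | No consistent estimator |
| Source condition, bounded fourth moment of the norm | $T^{-\min(s,1)/2}$ |
| Source condition, bounded kurtosis | $\max\{T^{-1/2},(T\log^2T)^{-s}\}$ |
| Source condition, normality | The same as for bounded kurtosis |

Several ingredients are borrowed. Our first level is a sample version of the iterated Tikhonov method of Hanke and Groetsch (1998), run twice as in the cross-fitting of Newey and Robins (2018). Our second level combines the unbiased polynomials of Kong and Valiant (2018), Chebyshev acceleration of the Landweber-Fridman iteration (see Hanke, 1991), and preconditioning by a separate sample (Liu, Mukherjee, Newey, and Robins, 2017). The lower bound uses moment-matched priors (Lepski, Nemirovski, and Spokoiny, 1999; Cai and Low, 2011).

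Three further arguments make the bounds meet. The first carries the source condition through random preconditioners that do not commute with $\Sigma$. The second replaces $k^{O(k)}$ by $C^k$ under a kurtosis bound alone. The third matches about $\log T$ spectral moments while keeping $N$ proportional to $T$.

Section 2 sets out the economy. Sections 3 and 4 present the two levels of regularization and the main result. Section 5 examines weaker moment conditions, Section 6 concludes, and Section 7 contains the proofs.

## 2 The economy and the estimation problem

### 2.1 The economy

The excess returns $r_1,\dots,r_T\in\mathbb R^N$ are i.i.d., with mean $\mu$ and nonsingular covariance matrix $\Sigma$. Put
$$\Omega=E(r_tr_t'),\qquad \beta=\Omega^{-1}\mu,\qquad e_t=1-\beta'r_t,\qquad q=\mu'\beta=\frac{\theta}{1+\theta}.$$
Then $E(r_te_t)=0$ and $Ee_t^2=1-q$. Fix $\gamma\in(0,1]$, $s>0$, $L>0$ and $\kappa\ge3$.

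**Assumption A:** $\operatorname{tr}\Sigma^\gamma\le1$.

**Assumption B:** $\mu'\Sigma^{-1-s}\mu\le L$.

**Assumption C:** $E[\omega'(r_t-\mu)]^4\le\kappa(\omega'\Sigma\omega)^2$ for all $\omega\in\mathbb R^N$.

Rescaling all returns leaves $\theta$ unchanged. After division by a multiple of $\sqrt N$, the trace condition of Koné (2021) is Assumption A with $\gamma=1$. For bounded $\theta$, his source condition implies Assumption B with $s=1$. Values $s<1$ allow the norm of the optimal weights to be unbounded. Assumption C requires neither independent components nor ellipticity.

Since $\Sigma\preceq I$, we have $\theta\le L$, and Assumption B remains true when $s$ is decreased.

Let $\mathcal P_N$ be the set of distributions satisfying the three assumptions. The constants $c,C>0$, and the meaning of "large $T$", depend only on $(\gamma,s,L,\kappa)$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

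### 2.2 The regularized plug-in estimators

Let $\hat\mu$ be the sample mean, and let $(\hat\lambda_i,\hat v_i)$ be the eigenpairs of the sample covariance matrix with divisor $T$. The estimators of Koné (2021) are
$$\hat\theta_\alpha=\sum_i\frac{\phi_\alpha(\hat\lambda_i)}{\hat\lambda_i}(\hat v_i'\hat\mu)^2,$$
with the ratio extended by continuity at zero. The damping function $\phi_\alpha(x)$ is $x/(x+\alpha)$ for ridge, $1\{x\ge\alpha\}$ for spectral cut-off, and $1-(1-x)^{1/\alpha}$ for Landweber-Fridman with unit step and integer $1/\alpha$.

**Proposition 1** *For each of these methods, every non-random $\alpha\in(0,1]$ and all large $T$, there are $N$ and a normal distribution in $\mathcal P_N$ with $E|\hat\theta_\alpha-\theta|\ge cT^{-s/(s+\gamma)}$.*

For $s<\gamma$, this error exceeds $\psi_T$ by a power of $T$.

## 3 First level of regularization

### 3.1 Iterated ridge

Let $\alpha_j=(2/3)^j$, $K=4\kappa$, and
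$$\varepsilon=\Big[4096K\sum_{i\ge0}(i+1)^2(2/3)^{\gamma i}\Big]^{-1}.$$
Take three disjoint subsamples of size $n$ and an integer $J$ with $\alpha_J^{-\gamma}\le\varepsilon n$. In each subsample, choose disjoint blocks $j=0,\dots,J$ of sizes
$$n_j=\Big\lfloor \frac n{2(J-j+1)^2}\Big\rfloor .$$
Let $\hat\Omega_j$ be the average of $r_tr_t'$ over block $j$ of subsample 1, and put $Q_j=(2\hat\Omega_j+\alpha_jI)^{-1}$. Starting from $\hat\beta_0=0$, define
$$\hat\beta_{j+1}=\hat\beta_j+Q_j\frac1{n_j}\sum_t r_t(1-r_t'\hat\beta_j),\qquad j<J,\tag{2}$$
where the sum is over block $j$ of subsample 2. Let $\hat\beta=\hat\beta_J$. Construct $\tilde\beta$ in the same way from subsample 3, with the same matrices $Q_j$.

For the analysis, put
$$H_j=\Omega^{1/2}Q_j\Omega^{1/2},\qquad\delta=\Omega^{1/2}(\hat\beta-\beta),\qquad\tilde\delta=\Omega^{1/2}(\tilde\beta-\beta).$$
Given subsample 1, $\delta$ and $\tilde\delta$ are i.i.d. Denote their conditional mean and covariance by $b$ and $V$, and let $Z=b'H_J^{-s}b$.

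**Lemma 1** *Let Assumptions A–C hold with $s\le2/3$, and let $n$ be large. There is an event $\mathcal G$, determined by subsample 1, with $P(\mathcal G^c)\le n^{-2}$, on which*
$$H_J\preceq I,\qquad \operatorname{tr}H_J\le\frac n{512K},\qquad\|b\|^2\le\min(1,Z),$$
$$\operatorname{tr}V\le\min\Big(1,\frac{C\alpha_J^{-\gamma}}n\Big),\qquad\|V\|_F\le\frac{C\alpha_J^{-\gamma/2}}n,\qquad\|V\|\le\frac{C\log^3n}n .$$
*Moreover, $E(Z1_{\mathcal G})\le3L\alpha_J^s$.*

When $\alpha_J^{-\gamma}$ is of order $n$, the portfolio $\hat\beta$ need not be consistent. However, its bias is small and its noise is spread over many directions, so $\delta$ and $\tilde\delta$ are almost orthogonal.

### 3.2 Estimation at the parametric rate

On a fourth, disjoint subsample $I_4$, compute
$$\hat q_1=1-\frac1{|I_4|}\sum_{t\in I_4}(1-r_t'\hat\beta)(1-r_t'\tilde\beta).\tag{3}$$
Given the first three subsamples, its mean is $q-\delta'\tilde\delta$.

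**Proposition 2** *Let $s>\gamma/2$. Take $n=\lfloor T/\log T\rfloor$ and the largest $J$ with $\alpha_J^{-\gamma}\le T/\log^4T$, and let $I_4$ contain all remaining observations. Uniformly in $N$ and over $\mathcal P_N$,*
$$\frac{\hat q_1}{1-\hat q_1}-\theta=-\frac{(1+\theta)^2}T\sum_{t=1}^T(e_t^2-Ee_t^2)+o_p(T^{-1/2}).$$

The sample squared Sharpe ratio has the same expansion when $N$ is fixed. Thus, for $s>\gamma/2$, the size of the market has no first-order cost.

## 4 Second level of regularization

### 4.1 Estimation and asymptotic properties

In this section we use seven disjoint subsamples of size $n=\lfloor T/7\rfloor$, and the largest $J$ with $\alpha_J^{-\gamma}\le\varepsilon n$. Then $\alpha_J$ is of order $T^{-1/\gamma}$. The first four subsamples give $\hat q_1$, whose conditional bias is $-\|b\|^2$. The last three are used to reduce this bias.

Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of the first kind of degree $k$. Define the polynomials
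$$g_k(x)=\frac{1-\mathrm{Ch}_k(1-2x)}{2k^2x},\qquad p_k(x)=\frac{1-g_k(x)}x=\sum_{j=0}^{k-2}p_{kj}x^j,$$
with $p_1=0$. We have $g_k(\sin^2\vartheta)=[\sin k\vartheta/(k\sin\vartheta)]^2$. All roots of $g_k$ are positive, so its absolute coefficients sum to $g_k(-1)\le6^k$. Hence, for $0<x\le1$ and $s\le1$,
$$0\le g_k(x)\le\min\{1,(k^2x)^{-1}\}\le(k^2x)^{-s},\qquad\sum_j|p_{kj}|\le6^k.\tag{4}$$

Write $Q=Q_J$. Let $\hat h$ be the average of $r_t(1-r_t'\hat\beta)$ over subsample 5, and let $\tilde h$ be the average of $r_t(1-r_t'\tilde\beta)$ over subsample 6. In subsample 7, choose $k$ disjoint blocks of size $\lfloor n/k\rfloor$, and let $S_1,\dots,S_k$ be the block averages of $r_tr_t'$.

Let $U_0=I$, and let $U_j$ be the average of $QS_{i_1}\cdots QS_{i_j}$ over ordered tuples of distinct indices. Given $Q$, the matrix $U_j$ is unbiased for $(Q\Omega)^j$. The double regularized estimator of degree $k$ is
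$$\hat q_k=\hat q_1+\sum_{j=0}^{k-2}p_{kj}\,\hat h'U_jQ\tilde h .\tag{5}$$

**Lemma 2** *Let Assumptions A–C hold with $s\le2/3$, and let $T$ be large. For $1\le k\le\log T$, we can write $\hat q_k-q=W_k-B_k$, where $0\le B_k\le k^{-2s}Z$ on $\mathcal G$ and*
$$E(W_k^21_{\mathcal G})\le C\,150^k/T.$$

Formula (5) can be evaluated by a recursion over subsets of blocks, as in color-coding (Alon, Yuster, and Zwick, 1995). This takes $O(k2^k)$ matrix-vector products, which is polynomial in $T$ for $k\le\log T$.

### 4.2 Data-driven selection of the tuning parameter

The best degree depends on $s$, so we use a variant of the method of Lepski (1991). Put $t_k=200^k/\sqrt T$ and $\bar q_1=\hat q_1$. For $k=2,\dots,\lfloor\log T\rfloor$, let $\bar q_k$ be the point of $[\hat q_k-t_k,\hat q_k+t_k]$ closest to $\bar q_{k-1}$. Truncate the last value to $[0,L/(1+L)]$, call the result $\bar q$, and set
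$$\hat\theta=\bar q/(1-\bar q).$$
This estimator is nonnegative. It uses $\gamma$, $\kappa$ and $L$, but not $s$.

**Proposition 3** *For every $s>0$, all large $T$ and every $N$,*
$$\sup_{P\in\mathcal P_N}E|\hat\theta-\theta|\le C\psi_T .$$

If $\theta$ has a known positive lower bound, truncating $\hat\theta$ at that bound gives the same rate for $r_c$, which is then a Lipschitz function of $\theta$.

### 4.3 Optimality

**Proposition 4** *For every $s>0$, all large $T$, every $N\ge4T$ and every estimator $\check\theta$,*
$$\sup_{P\in\mathcal P_N,\ P\text{ normal}}E|\check\theta-\theta|\ge c\psi_T .$$

Propositions 3 and 4 establish (1), including the logarithmic factor and the boundary case $s=\gamma/2$.

They also measure the cost of not knowing $\Sigma$. Suppose that returns are normal and that the eigenpairs $(\lambda_i,v_i)$ of $\Sigma$ are known. The classical estimator $\sum_{\lambda_i\ge\alpha}[(v_i'\hat\mu)^2/\lambda_i-1/T]$ has absolute bias at most $L\alpha^s$ and variance at most $4L/T+2\alpha^{-\gamma}/T^2$. With the best $\alpha$, its error is $O(T^{-1/2}+T^{-2s/(2s+\gamma)})$. An unknown covariance therefore costs a power of $T$ exactly when $s<\gamma/2$.

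## 5 The role of the kurtosis condition

Suppose that we bound only the fourth moment of $\|r_t\|$. This is the usual condition for the sample covariance operator to converge at the rate $T^{-1/2}$. Rare events can then hide much of the variance of a low-risk portfolio, and the ridge plug-in becomes rate optimal.

**Proposition 5** *For every $N$ and all large $T$, the minimax absolute error for $\theta$ under $E\|r_t\|^4\le1$ and Assumption B is of order $T^{-\min(s,1)/2}$. It is attained by the ridge estimator $\min(\hat\theta_\alpha,L)$ with $\alpha=T^{-1/2}$.*

With second moments only, even pointwise consistency fails. Consider a fixed infinite sequence of assets, and let $\theta_N$ be the squared maximum Sharpe ratio of the first $N$.

**Proposition 6** *Let $N_T\to\infty$. Consider all distributions whose variances sum to at most one and for which $\sup_N\theta_N\le1$. No estimator satisfies $\check\theta-\theta_{N_T}\to_p0$ for all of them. For $\sigma>0$, no portfolio rule satisfies $\hat\omega'\mu-\sigma\sqrt{\theta_{N_T}}\to_p0$ for all of them.*

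In particular, Propositions 1 and 2 of Koné (2021), which are stated under the trace condition alone, need an additional assumption whatever the tuning parameters.

## 6 Conclusion

For i.i.d. returns satisfying trace, source and kurtosis conditions, and $N\ge4T$, the minimax error for the squared maximum Sharpe ratio has the order (1). One estimator attains this order for every source exponent. Normality does not improve the rate, whereas knowledge of the covariance matrix does when $s<\gamma/2$.

The constants in the second level are large, and we make no claim that its logarithmic gain is visible at usual sample sizes. Sharp constants, adaptation to $\gamma$ and serially dependent returns remain open.

## References

Alon, N., R. Yuster, and U. Zwick (1995): "Color-coding," *Journal of the ACM*, 42.

Ao, M., Y. Li, and X. Zheng (2019): "Approaching mean-variance efficiency for large portfolios," *Review of Financial Studies*, 32.

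Bahadur, R. R., and L. J. Savage (1956): "The nonexistence of certain statistical procedures in nonparametric problems," *Annals of Mathematical Statistics*, 27.

Bickel, P. J., and Y. Ritov (1988): "Estimating integrated squared density derivatives: Sharp best order of convergence estimates," *Sankhyā A*, 50.

Cai, T. T., and M. G. Low (2011): "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Annals of Statistics*, 39.

Chen, X., L. Liu, and R. Mukherjee (2024): "Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics," arXiv:2408.06103.

El Karoui, N. (2010): "High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: Risk underestimation," *Annals of Statistics*, 38.

Fan, J., H. Weng, and Y. Zhou (2019): "Optimal estimation of functionals of high-dimensional mean and covariance matrix," arXiv:1908.07460.

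Hanke, M. (1991): "Accelerated Landweber iterations for the solution of ill-posed equations," *Numerische Mathematik*, 60.

Hanke, M., and C. W. Groetsch (1998): "Nonstationary iterated Tikhonov regularization," *Journal of Optimization Theory and Applications*, 98.

Hong, S., W. Li, and G. Pan (2026): "High-dimensional precision matrix quadratic forms: Estimation framework for $p>n$," arXiv:2601.03815.

Kan, R., and G. Zhou (2007): "Optimal portfolio choice with parameter uncertainty," *Journal of Financial and Quantitative Analysis*, 42.

Koltchinskii, V., and S. Mendelson (2015): "Bounding the smallest singular value of a random matrix without concentration," *International Mathematics Research Notices*.

Koné, N. (2021): "Efficient mean-variance portfolio selection by double regularization," Queen's Economics Department Working Paper 1453.

Kong, W., and G. Valiant (2018): "Estimating learnability in the sublinear data regime," arXiv:1805.01626.

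Kroll, M. (2018): "Rate optimal estimation of quadratic functionals in inverse problems with partially unknown operator and application to testing problems," arXiv:1805.04345.

Lepski, O. (1991): "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, 35.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999): "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, 113.

Liu, L., R. Mukherjee, W. K. Newey, and J. M. Robins (2017): "Semiparametric efficient empirical higher order influence function estimators," arXiv:1705.07577.

Markowitz, H. (1952): "Portfolio selection," *Journal of Finance*, 7.

Newey, W. K., and J. M. Robins (2018): "Cross-fitting and fast remainder rates for semiparametric estimation," arXiv:1801.09138.

Verzelen, N., and E. Gassiat (2018): "Adaptive estimation of high-dimensional signal-to-noise ratios," *Bernoulli*, 24.

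## 7 Proofs

### 7.1 Preliminary facts

By Assumption C and Minkowski's inequality, every affine function $Y$ of $r_t$ satisfies
$$EY^4\le(1+\sqrt\kappa)^2(EY^2)^2\le K(EY^2)^2.\tag{6}$$
We have $x/(x+\alpha)\le(x/\alpha)^\gamma$, and $\Omega-\Sigma$ has rank at most one. By eigenvalue interlacing,
$$d_j:=\operatorname{tr}[\Omega(\Omega+\alpha_jI)^{-1}]\le\alpha_j^{-\gamma}+1\le2\alpha_j^{-\gamma}.\tag{7}$$
Let $F(t)=\mu'(\Sigma+tI)^{-1}\mu$. Then $\mu'(\Omega+tI)^{-1}\mu=F(t)/(1+F(t))$, so
$$0\le q-\mu'(\Omega+tI)^{-1}\mu\le\theta-F(t).\tag{8}$$
For $0<s<1$, the integral $\int_0^\infty[x^{-1}-(x+t)^{-1}]t^{-1-s}dt$ is a constant multiple of $x^{-1-s}$. Integrating (8) against $t^{-1-s}$ therefore gives
$$\mu'\Omega^{-1-s}\mu\le\mu'\Sigma^{-1-s}\mu\le L.\tag{9}$$

We write $u_t=\Omega^{-1/2}r_t$. In Propositions 4 and 5, a construction with fewer than $N$ assets is completed by independent centered normal assets with small fixed variances. These change neither $\theta$ nor the information in the sample.

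### 7.2 Proof of Proposition 1

All three damping functions are at most $1/2$ on $[0,\alpha/2]$ and at least $1/2$ on $[\alpha,1]$. Let $a=T^{-1/(s+\gamma)}$.

If $\alpha\ge a$, take one normal asset with variance $a/4$ and $\theta=L(a/4)^s$. Since $T\theta\to\infty$, its sample squared Sharpe ratio is $\theta(1+o_p(1))$. With probability tending to one, the damping factor is at most $1/2$, and the error exceeds $\theta/3$.

If $\alpha<a$, take $\mu=0$ and $\Sigma=2aI$, with $N=\lfloor(2a)^{-\gamma}\rfloor=o(T)$. With probability tending to one, all sample eigenvalues lie in $[a,3a]$ and
$$\hat\theta_\alpha\ge\|\hat\mu\|^2/(6a)\ge N/(4T),$$
while $\theta=0$. In both cases the error is at least $ca^s$ with probability tending to one. ∎

### 7.3 Proof of Lemma 1

*Step 1: the preconditioners.* For large $n$, we have $J=O(\log n)$ and $n_j\ge n/[4(J-j+1)^2]$. By (7) and the choice of $\varepsilon$,
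$$\sum_{j\le J}\frac{d_j}{n_j}\le\min\Big(\frac1{512K},\frac{C\alpha_J^{-\gamma}}n\Big).\tag{10}$$
We use a standard lower-tail argument, in the spirit of Koltchinskii and Mendelson (2015). Fix $j$, and put $y_t=(\Omega+\alpha_jI)^{-1/2}r_t$ and $f(x)=\min(x^2,2K)$. For a unit vector $v$, (6) gives
$$E(v'y_t)^2-Ef(v'y_t)\le E(v'y_t)^4/(8K)\le1/8.$$
The function $f$ is $2\sqrt{2K}$-Lipschitz, and $E\|y_t\|^2=d_j$. By symmetrization and contraction,
$$E\sup_{\|v\|=1}\Big[Ef(v'y_t)-\frac1{n_j}\sum_tf(v'y_t)\Big]\le4\sqrt{2Kd_j/n_j}\le\frac14 .$$
By the bounded differences inequality, the supremum is at most $3/8$, except with probability $\exp[-n_j/(128K^2)]$. In that case $\Omega-\hat\Omega_j\preceq(\Omega+\alpha_jI)/2$, which is equivalent to $H_j\preceq I$.

Let $\mathcal G_j$ be the event that $H_i\preceq I$ for all $i<j$, and let $\mathcal G=\mathcal G_{J+1}$. A union bound gives $P(\mathcal G^c)\le n^{-2}$. On $\mathcal G$, the matrix $Q_j^{-1}$ dominates both $\Omega$ and $\alpha_jI$, so $\operatorname{tr}H_j\le2d_j$. The bound on $\operatorname{tr}H_J$ follows from (10) and $n_J\le n/2$.

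*Step 2: the variance.* Condition on subsample 1, within $\mathcal G$. Let $\delta_j=\Omega^{1/2}(\hat\beta_j-\beta)$, with mean $b_j$ and covariance $V_j$. Recursion (2) reads
$$\delta_{j+1}=(I-H_j)\delta_j+H_j\zeta_j,$$
where $\zeta_j$ is the block average of $u_t(1-r_t'\hat\beta_j)$, centered given $\delta_j$. Since $1-r_t'\hat\beta_j=e_t-u_t'\delta_j$, (6) and the Cauchy-Schwarz inequality give
$$\operatorname{Cov}(\zeta_j\mid\delta_j)\preceq K(1+\|\delta_j\|^2)I/n_j.\tag{11}$$
We have $b_{j+1}=(I-H_j)b_j$, so $\|b_j\|^2\le\|b_0\|^2=q\le1$. As long as $\operatorname{tr}V_j\le1$,
$$V_{j+1}\preceq(I-H_j)V_j(I-H_j)+3KH_j^2/n_j.$$
Starting from $V_0=0$, induction and (10) give $\operatorname{tr}V_j\le6K\sum_id_i/n_i\le1$ for all $j$. The same recursion gives
$$\|V\|_F\le3K\sum_j\frac{\sqrt{2d_j}}{n_j}\le\frac{C\alpha_J^{-\gamma/2}}n,\qquad\|V\|\le3K\sum_j\frac1{n_j}\le\frac{C\log^3n}n.$$
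Also, $\|b\|^2\le Z$ because $H_J\preceq I$.

*Step 3: the bias.* We now average over subsample 1. Put $X_j=H_j^{-1}$. This matrix is independent of $(b_j,\mathcal G_j)$, and
$$X_j\succeq\alpha_j\Omega^{-1},\qquad EX_j=2I+\alpha_j\Omega^{-1}.$$
The function $x^s$ is operator monotone and operator concave for $0<s\le1$. Concavity gives
$$E(1_{\mathcal G_j}b_j'X_j^sb_j)\le M_j:=E[1_{\mathcal G_j}b_j'(2I+\alpha_j\Omega^{-1})^sb_j].\tag{12}$$
Monotonicity gives $(2I+\alpha_{j+1}\Omega^{-1})^s\preceq(2I+2X_j/3)^s$. For $x\ge1$ and $s\le2/3$,
$$(1-1/x)^2(2+2x/3)^s\le(2x/3)^se^{(3s-2)/x}\le(2x/3)^s.$$
On $\mathcal G_{j+1}$ we have $X_j\succeq I$, and therefore
$$(I-H_j)(2I+\alpha_{j+1}\Omega^{-1})^s(I-H_j)\preceq(2/3)^sX_j^s.$$
Together with (12), this yields $M_{j+1}\le(2/3)^sM_j$. Since $b_0=-\Omega^{-1/2}\mu$, (9) gives $M_0\le2^sq+L\le3L$. Applying (12) at $j=J$, we obtain $E(Z1_{\mathcal G})\le3L\alpha_J^s$. ∎

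We record one consequence. If $G$ is symmetric, is determined by subsample 1, and has $\|G\|\le1$, then
$$E[(\delta'G\tilde\delta-b'Gb)^2\mid\text{subsample 1}]=\operatorname{tr}(GVGV)+2b'GVGb\le\|V\|_F^2+2\|V\|\|b\|^2.\tag{13}$$

### 7.4 Proof of Proposition 2

Replace $s$ by $\min(s,2/3)$, which still exceeds $\gamma/2$. Lemma 1 applies for large $T$ and gives
$$\|b\|^2=o_p(T^{-1/2}),\qquad\|V\|_F=o_p(T^{-1/2}),\qquad\operatorname{tr}V=o_p(1).$$
Thus $\|\delta\|+\|\tilde\delta\|=o_p(1)$, and (13) with $G=I$ gives $\delta'\tilde\delta=o_p(T^{-1/2})$.

For $t\in I_4$, the variable $(e_t-u_t'\delta)(e_t-u_t'\tilde\delta)-e_t^2$ has conditional mean $\delta'\tilde\delta$. By (6), its conditional second moment is at most
$$3K(\|\delta\|^2+\|\tilde\delta\|^2+\|\delta\|^2\|\tilde\delta\|^2)=o_p(1).$$
Hence
$$\hat q_1-q=-|I_4|^{-1}\sum_{t\in I_4}(e_t^2-Ee_t^2)+o_p(T^{-1/2}).$$
Since $|I_4|/T\to1$ and $Ee_t^4\le K$, the average may be taken over the whole sample. A Taylor expansion of $x/(1-x)$ at $q\le L/(1+L)$ completes the proof. ∎

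### 7.5 Proof of Lemma 2

We first bound the variance of symmetrized products of sample second-moment matrices.

**Lemma 3** *Let $x$ be a random vector with $Exx'=A\preceq I$, $\operatorname{tr}A\le d$ and $E(v'x)^4\le K(v'Av)^2$ for all $v$. Let $A_1,\dots,A_k$ be averages of $xx'$ over independent blocks of $m$ i.i.d. copies. Suppose that $\Lambda:=Kd+kK\sqrt d\le mk/\mathrm e$. For $j\le k$, let $\bar A_j$ be the average of $A_{i_1}\cdots A_{i_j}$ over ordered tuples of distinct indices. Then, for unit vectors $v$ and $w$,*
$$E[v'(\bar A_j-A^j)w]^2\le4^j\mathrm eK/m .$$

*Proof.* Put $D(x)=xx'-A$ and $D_i=A_i-A$. The moment condition gives $E\|x\|^4\le Kd^2$. By the Cauchy-Schwarz inequality,
$$ED_i^2\preceq(Kd/m)I,\qquad E(v'D_iw)^2\le K/m.\tag{14}$$

*Step 1: an exchange inequality.* Let $x,y$ be independent copies, and let $f,g$ be centered, square-integrable vector functions. Write $\|f\|_2^2=E\|f\|^2$. By centering, the terms containing $A$ vanish, and
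$$E[f(y)'D(x)D(y)g(x)]=E[(f(y)'x)(x'y)(y'g(x))].$$
We may restrict the expectation to $x,y\ne0$. By the Cauchy-Schwarz inequality, its square is at most
$$E\Big[(f(y)'x)^2\frac{|x'y|}{\|y\|}\|x\|\Big]\;E\Big[(y'g(x))^2\frac{|x'y|}{\|x\|}\|y\|\Big].$$
In the first factor, condition on $y$ and apply Hölder's inequality with exponents $2,4,4$. This bounds the factor by
$$K^{1/2}K^{1/4}(Kd^2)^{1/4}\|f\|_2^2=K\sqrt d\,\|f\|_2^2.$$
The second factor is treated in the same way. Thus
$$|E[f(y)'D(x)D(y)g(x)]|\le K\sqrt d\,\|f\|_2\|g\|_2 .$$

Now let $f$ be a centered function of block 2, and $g$ a centered function of block 1. Expand $D_1D_2$ into its $m^2$ terms. In each term, $f$ and $g$ may be replaced by their conditional expectations given one observation. These projections $f_t$ are orthogonal, so $\sum_t\|f_t\|_2\le\sqrt m\|f\|_2$, and likewise for $g$. Therefore
$$|E[f'D_1D_2g]|\le(K\sqrt d/m)\|f\|_2\|g\|_2.\tag{15}$$

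*Step 2: one chain.* Fix matrices $R_0,\dots,R_l$ of norm at most one. For $S\subset\{1,\dots,k\}$ with $|S|\le l$, define
$$\chi_\emptyset=w,\qquad\chi_S=\sum_{i\in S}D_iR_{|S|-1}\chi_{S\setminus i}.$$
The vector $\chi_S$ depends only on the blocks in $S$ and is centered in each of them. Let $a_h=E\|\chi_S\|^2$ for $|S|=h$.

Expand the square. Bound the $h$ diagonal terms by (14). Bound the $h(h-1)$ cross terms by (15), conditionally on the other $h-2$ blocks. This gives
$$a_h\le\frac{hKd+h(h-1)K\sqrt d}m\,a_{h-1}\le\frac{h\Lambda}m\,a_{h-1},$$
so $a_h\le h!(\Lambda/m)^h$. For $|S|=l\ge1$, Minkowski's inequality and the second bound in (14) give
$$E(v'R_l\chi_S)^2\le l^2(K/m)a_{l-1}.$$

Write $(k)_l=k!/(k-l)!$, which is at least $(k/\mathrm e)^l$. The average of $v'R_lD_{i_l}\cdots R_1D_{i_1}R_0w$ over distinct indices equals $(k)_l^{-1}\sum_{|S|=l}v'R_l\chi_S$. Different sets $S$ give uncorrelated terms. The second moment of this average is therefore at most
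$$\frac{l^2(K/m)a_{l-1}}{l!\,(k)_l}\le\frac{l\,\mathrm eK}{mk}\Big(\frac{\mathrm e\Lambda}{mk}\Big)^{l-1}\le\frac{\mathrm eK}m.$$

*Step 3.* Substituting $A_i=A+D_i$ writes $v'(\bar A_j-A^j)w$ as a sum of fewer than $2^j$ such averages, in which the $R$'s are powers of $A$. Minkowski's inequality proves Lemma 3. ∎

We return to Lemma 2. Condition on subsample 1, within $\mathcal G$, and put $H=H_J$ and $G=g_k(H)$. By (4), $0\preceq G\preceq I$ and
$$0\le B_k:=b'Gb\le k^{-2s}Z.$$

Write $\Omega^{-1/2}\hat h=\zeta-\delta$ and $\Omega^{-1/2}\tilde h=\tilde\zeta-\tilde\delta$. The pairs $(\delta,\zeta)$ and $(\tilde\delta,\tilde\zeta)$ are i.i.d. Given $\delta$, the vector $\zeta$ is centered and satisfies (11) with $n$ in place of $n_j$. Also, $E\|\delta\|^2\le2$.

Since $\Omega^{1/2}p_k(Q\Omega)Q\Omega^{1/2}=Hp_k(H)=I-G$, the quantity $W_k=\hat q_k-q+B_k$ is the sum of
$$\begin{aligned}
W^{(1)}&=\hat q_1-q+\delta'\tilde\delta,\\
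W^{(2)}&=\textstyle\sum_jp_{kj}\,\hat h'[U_j-(Q\Omega)^j]Q\tilde h,\\
W^{(3)}&=(\zeta-\delta)'(I-G)(\tilde\zeta-\tilde\delta)-\delta'(I-G)\tilde\delta,\\
W^{(4)}&=b'Gb-\delta'G\tilde\delta .
\end{aligned}$$

By (3) and (6), the second moment of $W^{(1)}$ is at most $K(1+E\|\delta\|^2)^2/n\le9K/n$.

For $W^{(2)}$, apply Lemma 3 with $x=Q^{1/2}r_t$, $d=n/(512K)$ and $m=\lfloor n/k\rfloor$. The matrix $A=Q^{1/2}\Omega Q^{1/2}$ has the same eigenvalues as $H$. The condition on $\Lambda$ holds for large $T$ because $k\le\log T$. The end vectors $Q^{1/2}\hat h$ and $Q^{1/2}\tilde h$ are independent of each other and of subsample 7, and
$$E\|Q^{1/2}\hat h\|^2\le2+3K\operatorname{tr}H/n\le3.$$
By (4) and Minkowski's inequality, the second moment of $W^{(2)}$ is at most $Ck\,144^k/n$.

By (11), the second moment of $W^{(3)}$ is at most $C/n+C\|I-G\|_F^2/n^2$. This is at most $C\,36^k/n$, since (4) gives $\|Hp_k(H)\|_F^2\le36^k\operatorname{tr}H$.

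Finally, average over subsample 1. By (13) and Lemma 1,
$$E[(W^{(4)})^21_{\mathcal G}]\le C/n+C\alpha_J^s\log^3n/n\le C/n.$$
Adding the four bounds proves the lemma. ∎

### 7.6 Proof of Proposition 3

Replacing $s$ by $\min(s,\gamma/2)$ does not change $\psi_T$ for large $T$, so assume $s\le\gamma/2$.

The point $\bar q_j$ lies between $\bar q_{j-1}$ and every point of the $j$-th interval. In particular, it lies between $\bar q_{j-1}$ and the point of that interval nearest to $q$. Hence
$$|\bar q_j-q|\le\max\{|\bar q_{j-1}-q|,\;(|\hat q_j-q|-t_j)_+\}.$$
We also have $|\bar q_k-q|\le|\hat q_k-q|+t_k$ and $(|W_j|-t_j)_+\le W_j^2/t_j$. Truncation cannot increase the error. By Lemma 2, on $\mathcal G$ and for every $k\le\log T$,
$$|\bar q-q|\le k^{-2s}Z+|W_k|+t_k+\sum_{k<j\le\log T}W_j^2/t_j .$$
Take expectations, and use Lemmas 1 and 2 together with $|\hat\theta-\theta|\le(1+L)^2|\bar q-q|$. The event $\mathcal G^c$ contributes at most $Ln^{-2}$. We obtain
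$$E|\hat\theta-\theta|\le C\min_{1\le k\le\log T}\big\{T^{-s/\gamma}k^{-2s}+200^kT^{-1/2}\big\}.$$
If $s=\gamma/2$, take $k=1$. If $s<\gamma/2$, take
$$k=\Big\lfloor\frac{(1/2-s/\gamma)\log T}{2\log200}\Big\rfloor.$$
The first term is then of order $\psi_T$, and the second is smaller by a power of $T$. ∎

### 7.7 Proof of Proposition 4

*Step 1: the parametric term.* Consider one asset with distribution $\mathcal N(m,1/4)$, where $m$ is $m_0$ or $m_0+T^{-1/2}$ and $m_0>0$ is a small constant. Both distributions satisfy the assumptions. The Kullback-Leibler divergence between the samples is $2$, and the values of $\theta$ differ by at least $8m_0T^{-1/2}$. Le Cam's two-point bound gives $cT^{-1/2}$. It remains to obtain the second term in (1).

*Step 2: moment matching.* Let $k=\lceil10\log T\rceil$ and $x_0=1/[4(k+1)^2]$. Let $g$ be a polynomial of degree at most $k+1$ with $g(0)=1$. Markov's inequality for polynomials states that
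$$\max_{[0,1]}|g'|\le2(k+1)^2\max_{[0,1]}|g|.$$
It implies $\max_{[x_0,1]}|g|\ge\frac12\max_{[0,1]}|g|\ge\frac12$. In $C[x_0,1]$, the distance from $x^s$ to the span of $x^{1+s},\dots,x^{k+1+s}$ is therefore at least $x_0^s/2$.

By the Hahn-Banach and Riesz theorems, there is a signed measure $\tau=\tau_+-\tau_-$ on $[x_0,1]$, of total variation one, that annihilates this span and satisfies $\int x^sd\tau\ge x_0^s/2$. The two measures $x^{1+s}\tau_\pm(dx)$ have equal mass, at most one. Complete them to probability measures $\nu_\pm$ by adding the same atom at $1$. Then $\nu_+$ and $\nu_-$ have the same first $k$ moments, and
$$\int x^{-1-s}d\nu_\pm\le2,\qquad\int x^{-1}d(\nu_+-\nu_-)\ge x_0^s/2.\tag{16}$$

*Step 3: the priors.* Put $\lambda=(8T)^{-1/\gamma}$ and $m^2=L\lambda^s/(3T)$. Draw a uniformly distributed orthonormal system $v_1,\dots,v_T$ in $\mathbb R^{4T}$. Independently, draw $x_1,\dots,x_T$ i.i.d. from $\nu_+$ or from $\nu_-$. Let returns be normal with
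$$\mu=\sqrt\lambda\,m\sum_jv_j,\qquad\Sigma=\lambda\Big[I-\sum_j(1-x_j)v_jv_j'\Big].$$
Then $\operatorname{tr}\Sigma^\gamma\le1/2$, and
$$\mu'\Sigma^{-1-s}\mu=\frac L{3T}\sum_jx_j^{-1-s},\qquad\theta=\frac{L\lambda^s}{3T}\sum_jx_j^{-1}.$$
By (16), the two prior means of $\theta$ differ by at least
$$\Delta=L(\lambda x_0)^s/6\ge cT^{-s/\gamma}(\log T)^{-2s}.$$
The summands are bounded by a power of $\log T$. By Chebyshev's inequality, under either prior and with probability tending to one, Assumption B holds and $\theta$ is within $\Delta/8$ of its prior mean.

*Step 4: the two mixtures are indistinguishable.* Divide returns by $\sqrt\lambda$. Change the law of the $x_j$ from $\nu_+$ to $\nu_-$ one index at a time. To bound the total variation distance at step $j$, reveal all pairs $(v_i,x_i)$ with $i\ne j$.

The return components along these $v_i$ are independent of the other components, and their law is unaffected by the change. What remains is a $T\times M$ matrix $X$, with $M=3T+1$. Its rows are $\mathcal N(mv,I-avv')$, where $a=1-x_j$ and $v$ is uniform on the unit sphere of $\mathbb R^M$.

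Let $\ell_a$ be the density of $\mathcal N(m,1-a)^{\otimes T}$ relative to $\mathcal N(0,I_T)$. For fixed $a$, the density of $X$ relative to a standard normal matrix is $\mathcal L_a(X)=E_v\ell_a(Xv)$. All $L^2$ norms below refer to these standard normal laws.

Let $\ell_{a,h}$ be the component of total degree $h$ in the Hermite expansion of $\ell_a$, and put $c_h=\|\ell_{a,h}\|_2^2$. The Hermite moments of $\mathcal N(m,1-a)$ have the generating function $\exp(mz-az^2/2)$. Hence $\ell_{a,h}$ is a polynomial in $a$ of degree at most $h/2$. By moment matching, all components with $h\le2k+1$ cancel between the two mixtures.

For standard normal vectors $Y,\tilde Y$ with cross-covariance $\rho I_T$, Hermite components of different degrees are orthogonal, and
$$E[\ell_{a,h}(Y)\ell_{a,h}(\tilde Y)]=c_h\rho^h.\tag{17}$$
Summing over $h$ and evaluating the Gaussian integral gives, for $|\rho|<1$,
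$$\sum_hc_h\rho^h=(1-a^2\rho^2)^{-T/2}\exp\Big(\frac{Tm^2\rho}{1+a\rho}\Big)\le e^{Tm^2}(1-\rho^2)^{-T/2}.\tag{18}$$

Let $\rho_M$ be the inner product of two independent uniform unit vectors in $\mathbb R^M$. Its density is proportional to $(1-\rho^2)^{(M-3)/2}$, its odd moments vanish, and
$$E\rho_M^{2l}=\prod_{i=0}^{l-1}\frac{2i+1}{M+2i}.$$
By (17), the component of degree $h$ of $\mathcal L_a$ has squared norm $c_hE\rho_M^h$.

We compare with dimension $M'=2T+1$. For $l>k$ and large $T$,
$$\frac{E\rho_M^{2l}}{E\rho_{M'}^{2l}}=\prod_{i=0}^{l-1}\frac{M'+2i}{M+2i}\le(3/4)^k.$$
Using (18), and writing $\mathrm B$ for the beta function, we obtain, uniformly in $a$,
$$\sum_{h>2k+1}c_hE\rho_M^h\le(3/4)^ke^{Tm^2}\frac{\mathrm B(1/2,T/2)}{\mathrm B(1/2,T)}\le C(3/4)^k.$$
The $L^1$ norm is bounded by the $L^2$ norm, so each step costs at most $C(3/4)^{k/2}$ in total variation. The $T$ steps together cost at most $CT(3/4)^{k/2}$, which tends to zero.

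*Step 5: conclusion.* Suppose that an estimator had risk at most $\Delta/16$ at every normal member of $\mathcal P_N$. At each such member, it would be within $\Delta/4$ of $\theta$ with probability at least $3/4$. Comparing it with the midpoint of the two prior means would give a test whose two error probabilities sum to at most $1/2+o(1)$. This contradicts Step 4. ∎

### 7.8 Proof of Proposition 5

The moment condition implies $\operatorname{tr}\Sigma\le1$, so for the upper bound we may assume $s\le1$. Put $\beta_\alpha=(\Omega+\alpha I)^{-1}\mu$ and $q_\alpha=\mu'\beta_\alpha$. Spectral decomposition and (8) give
$$\alpha\|\beta_\alpha\|^2\le q-q_\alpha\le L\alpha^s.$$
Let $\hat\Omega$ be the full-sample average of $r_tr_t'$. For ridge, $\hat\theta_\alpha/(1+\hat\theta_\alpha)=\hat\mu'(\hat\Omega+\alpha I)^{-1}\hat\mu$. This quantity equals
$$q_\alpha+2(\hat\mu-\mu)'\beta_\alpha-\beta_\alpha'(\hat\Omega-\Omega)\beta_\alpha+w'(\hat\Omega+\alpha I)^{-1}w,$$
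where $w=\hat\mu-(\hat\Omega+\alpha I)\beta_\alpha$ has mean zero. The expected absolute values of the last three terms are at most
$$\frac2{\sqrt T},\qquad\frac{\|\beta_\alpha\|^2}{\sqrt T},\qquad\frac{2(1+\|\beta_\alpha\|^2)}{\alpha T}.$$
For $\alpha=T^{-1/2}$, the total error for $q$ is at most $C\alpha^s$. Truncation at $L$ transfers this bound to $\theta$.

For the lower bound, Step 1 of Section 7.7 gives $cT^{-1/2}$. Next, let $D$ equal $\pm T^{1/4}/2$ with probability $1/(8T)$ each, and zero otherwise. Its variance is $\lambda=T^{-1/2}/16$, and $ED^4=1/64$.

Compare one asset with return $Y\sim\mathcal N(\sqrt{L\lambda^{1+s}},\lambda)$ to one with return $Y+D$, where $D$ is independent of $Y$. Both satisfy the assumptions for large $T$. Their values of $\theta$ are $L\lambda^s$ and $L\lambda^s/2$, while the samples are within $1/4$ in total variation. The two-point bound gives $cT^{-s/2}$. ∎

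### 7.9 Proof of Proposition 6

We iterate the rare-event argument of Bahadur and Savage (1956). Let asset $l\ge1$ have return
$$2^{-l-1}(Y+\epsilon_l+D_l),$$
where $Y\sim\mathcal N(1,1)$, the $\epsilon_l$ are standard normal, and all variables are independent. The shock $D_l$ is either inactive, meaning identically zero, or active. An active shock equals $\pm\sqrt{(2^l-1)/\pi_l}$ with probability $\pi_l/2$ each, and zero otherwise.

The variances of the assets sum to less than one. With $w_l=\operatorname{Var}(\epsilon_l+D_l)$,
$$\theta_N=\Big[1+\Big(\sum_{l\le N}w_l^{-1}\Big)^{-1}\Big]^{-1}.$$
Let $P_i$ be the distribution in which exactly the shocks $l<i$ are active, and $P_\infty$ the one in which all are active. Then $\theta_N\to1$ under each $P_i$, whereas $\theta_N\to1/2$ under $P_\infty$.

Suppose that $\check\theta$ is consistent for every distribution in the statement. Given $\pi_1,\dots,\pi_{i-1}$, choose a sample size $T_i>T_{i-1}$ at which $P_i(\check\theta>3/4)\ge3/4$. Then set $\pi_i=2^{-i}/(4T_i)$.

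At sample size $T_i$, the total variation distance between $P_i$ and $P_\infty$ is at most $T_i\sum_{l\ge i}\pi_l\le1/4$. Thus $P_\infty(\check\theta>3/4)\ge1/2$ at every $T_i$, which contradicts consistency under $P_\infty$.

The mean vector $\mu$ is the same for all these distributions. A portfolio rule with the stated property would therefore make $(\hat\omega'\mu/\sigma)^2$ a consistent estimator for all of them, which we have just ruled out. ∎
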